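\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\V}{\mathcal V}

\begin{document}
\title{The optimal Bennett inequality for the number of isolated vertices in a random graph with independent edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ be the number of isolated vertices in a finite random graph whose edges are present independently, with arbitrary probabilities. If $Y$ has mean $\mu$ and variance $\sigma^2>0$, we prove that for all $t\ge0$ both $P(Y-\mu\ge t)$ and $P(Y-\mu\le -t)$ are at most
\[
\exp\left(-\frac{\sigma^2}{4}\,h\left(\frac{2t}{\sigma^2}\right)\right),\qquad h(x)=(1+x)\log(1+x)-x .
\]
Over this class of graphs the exponent is best possible in both tails, for every value of $t/\sigma^2$. The main tools are the Lee--Yang circle theorem and the Schwarz--Pick lemma. For the Erd\H{o}s--R\'enyi graph with $n$ vertices and edge probability $p\in(0,1)$ we also determine $P(Y\le k)$ and $P(Y\ge k)$ up to absolute constant factors, for all $k\le n-2$ such that $n-k$ is even or $p(n-k)^3\ge1$.
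\end{abstract}

\section{Introduction and main results}

Let $n\ge2$ and let $K$ be a random graph on $\V=\{1,\ldots,n\}$ whose edge indicators $X_{uv}$ are independent, with $P(X_{uv}=1)=p_{uv}=1-q_{uv}$. Write $I_v$ for the indicator that $v$ is isolated. Given weights $c_v\in[0,1]$, put
\begin{equation}\label{Y}
Y=\sum_{v\in\V}c_vI_v,\qquad \mu=EY,\qquad \sigma^2=\mathrm{Var}(Y),\qquad L(\theta)=\log Ee^{\theta(Y-\mu)}.
\end{equation}
By the \emph{Erd\H{o}s--R\'enyi case} we mean that all $c_v=1$ and all $p_{uv}=p\in(0,1)$. With $q=1-p$, $a=q^{n-1}$ and $d$ the degree of a fixed vertex, we then have (see \cite{kordecki})
\begin{equation}\label{var}
\mu=na\quad\mbox{and}\quad \sigma^2=\mu\bigl(1-a+P(d=1)\bigr).
\end{equation}

In the Erd\H{o}s--R\'enyi case with $np$ tending to a positive constant, \cite{oc} proved a large deviation principle for $Y$, and \cite{raic} compared its tails with those of the normal law. Explicit bounds for all $n$ and $p$ were given by \cite{ggr}, whose main theorem states that for $\theta\ge0$
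\begin{equation}\label{ggr}
L(-\theta)\le\mu\theta^2\quad\mbox{and}\quad L(\theta)\le\frac\mu2\int_0^\theta s\gamma_s\,ds,\quad\mbox{where}\quad\gamma_s=E\bigl[(d+1)(e^{s(d+1)}+1)\bigr].
\end{equation}
Near $\theta=0$ these bounds replace $\sigma^2$ by $2\mu$ and by $\mu(1+(n-1)p)$, respectively. Both are of larger order than $\sigma^2$ when $np\to0$, and the second is also of larger order when $np\to\infty$. \cite{bgi} found a bounded size bias coupling which covers weights and unequal edge probabilities. Combined with the inequality of \cite{ab}, it gives Poisson type bounds in which $\sigma^2$ is replaced by $2(n-\mu)$. See also \citet[Example 3.8]{cgj} for the left tail, and \cite{brw} for central moments.

The strongest explicit bound on the moment generating function that we know of uses only that each edge affects two vertices. In the Erd\H{o}s--R\'enyi case the inequality of \cite{finner} gives
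\begin{equation}\label{finner}
Ee^{\theta Y}\le(1-a+ae^{2\theta})^{n/2}\quad\mbox{for all real }\theta,
\end{equation}
and the resulting tail bound is the read-$2$ bound of \cite{glss}. Inequality (\ref{finner}) implies (\ref{ggr}). Indeed, the bound it gives on $L$ has derivative $\mu(1-a)(e^{2\theta}-1)/(1-a+ae^{2\theta})$. This is at least $2\mu\theta$ for $\theta\le0$, and at most $\mu(1-a)\theta(e^{2\theta}+1)\le\mu\theta\gamma_\theta/2$ for $\theta\ge0$. Applied to $n-Y$, (\ref{finner}) also implies the Poisson type bounds just mentioned. It replaces $\sigma^2$ by $2\mu(1-a)$, and so still loses a factor tending to $2$ in the exponent when $np\to\infty$.

Our main theorem removes the loss for all edge probabilities. It says that $Y$ satisfies the inequality of \cite{bennett}, with its true variance, exactly as a sum of independent variables with values in $[0,2]$ does. Let
\[
\psi(\theta)=\frac{e^{2\theta}-1-2\theta}{4},\qquad h(x)=(1+x)\log(1+x)-x,\qquad B_\beta(t)=\exp\left(-\frac{\sigma^2}{\beta^2}\,h\left(\frac{\beta t}{\sigma^2}\right)\right).
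\]

\begin{theorem}\label{main}
For all $n\ge2$, $p_{uv}\in[0,1]$ and $c_v\in[0,1]$, the variable $Y$ in (\ref{Y}) satisfies
\begin{equation}\label{mgf}
L(\theta)\le\sigma^2\psi(|\theta|)\quad\mbox{for all real }\theta.
\end{equation}
If $\sigma>0$, then for all $t\ge0$,
\begin{equation}\label{tail}
P(Y-\mu\ge t)\le B_2(t)\quad\mbox{and}\quad P(Y-\mu\le-t)\le B_2(t).
\end{equation}
\end{theorem}

The exponent in (\ref{tail}) is asymptotic to the Gaussian exponent $t^2/(2\sigma^2)$ as $t/\sigma^2\to0$, and to $(t/2)\log(t/\sigma^2)$ as $t/\sigma^2\to\infty$. The next proposition shows that it cannot be improved, and that the theorem does not follow from the natural analogous statement for hypergraphs, which is false.

\begin{proposition}\label{sharp}
(i) For every $x>0$, the supremum of $\sigma^{-2}\log P(Y-\mu\ge x\sigma^2)$ over all $n$ and $(p_{uv})$ with $\sigma>0$, using unit weights, equals $-h(2x)/4$. The same holds for the left tail.

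(ii) In the Erd\H{o}s--R\'enyi case, for every fixed $n\ge2$ and $\beta\in(0,2)$, each inequality in (\ref{tail}) fails for some $p$ and $t$ when $B_2$ is replaced by $B_\beta$.

(iii) For isolated vertices in random $3$-uniform hypergraphs with independent edges, the inequality $P(Y-\mu\ge t)\le B_3(t)$ can fail.
\end{proposition}

\begin{proof}
(i) Take $N$ disjoint potential edges, each present with probability $p$. Then $Y/2$ is Binomial$(N,q)$ and $\sigma^2=4Npq$. For small $q$, Cram\'er's theorem shows that the quantity in question tends to $-D(q+2xpq\,\|\,q)/(4pq)$ as $N\to\infty$, where $D$ is binary relative entropy. This tends to $-h(2x)/4$ as $q\to0$. For the left tail exchange $p$ and $q$.

(ii) Let $q\to0$ and $t=n-\mu$. Then $\sigma^2$ has order $q^{n-1}$, so $B_\beta(t)=q^{n(n-1)/\beta+o(1)}$, whereas $P(Y=n)=q^{n(n-1)/2}$. For the left tail let $p\to0$ and $t=\mu-n+2$. Then $\sigma^2$ and $P(Y\le n-2)$ have order $p$, whereas $B_\beta(t)=p^{2/\beta+o(1)}$.

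(iii) Let each triple of four vertices be absent with probability $q\to0$. Then $\sigma^2\sim4q^3$ and $B_3(4-\mu)\sim(e/3)^{4/3}q^4$, whereas $P(Y=4)=q^4$.
\end{proof}

Far out in the tails (\ref{finner}) can be smaller than (\ref{mgf}). In the Erd\H{o}s--R\'enyi case the following bound improves on (\ref{finner}), and hence on (\ref{ggr}), at every $\theta\ne0$ once $n\ge3$.

\begin{theorem}\label{hom}
In the Erd\H{o}s--R\'enyi case let $\theta\neq0$, and put $\rho=\mathrm{sgn}(\theta)\sqrt a$, $y=\rho(e^\theta-1)$ and $\ell=4-\sigma^2/(\mu(1-\rho))$. Then
\begin{equation}\label{homb}
Ee^{\theta Y}\le(1+y)^n\left(1-\frac{\ell y}{(1+y)^2}\right)^{n(1-\rho)/\ell}.
\end{equation}
For $n\ge3$ the right side is strictly smaller than that of (\ref{finner}).
\end{theorem}

In the same case we can find the order of the tail probabilities themselves, from the center of the distribution to its extremes. Let $\lambda=-\log q$, and for $0\le k<n$ and $s>-(k+1)$ set
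\[
\Lambda_k(s)=\lambda s\left(n-\frac12\right)+\frac{\lambda s^2}{2}-\sum_{i=k+1}^n\log\left(1+\frac si\right),\qquad
\Gamma_k(s)=\frac{e^{\Lambda_k(s)}}{1+|s|\sqrt{\Lambda_k''(s)}}.
\]
The function $\Lambda_k$ is strictly convex and tends to infinity at both ends of its domain. Let $s_k$ be its minimizer.

\begin{theorem}\label{two}
In the Erd\H{o}s--R\'enyi case let $0\le k\le n-2$ be an integer. The ratios
\[
\frac{P(Y\le k)}{\Gamma_k(\max\{s_k,0\})}\qquad\mbox{and, for $k\ge1$,}\qquad\frac{P(Y\ge k)}{\Gamma_{k-1}(\min\{s_{k-1},0\})}
\]
are at most $8$. If $n-k$ is even or $p(n-k)^3\ge1$, they are at least $1/1600$.
\end{theorem}

The remaining right tail is $P(Y\ge n-1)=q^{\binom n2}$. Besides the large deviation principle of \cite{oc}, the closest earlier result to Theorem \ref{two} that we know of is the asymptotic enumeration of graphs without isolated vertices by \cite{bcm}, which we do not use.

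The main tool for Theorems \ref{main} and \ref{hom} is the circle theorem of \cite{ly}.

\begin{proposition}[Lee and Yang]\label{LY}
If $A_{uv}=A_{vu}\in[0,1]$, then $\sum_{S\subset\V}\prod_{v\in S}y_v\prod_{u\in S,\,v\notin S}A_{uv}\ne0$ whenever the complex numbers $y_v$ all satisfy $|y_v|<1$.
\end{proposition}

Zero-free regions for polynomials that count subgraphs with degree constraints, edge covers among them, are studied by \cite{wagner} and \cite{bcr}. \cite{newman} used the circle theorem to bound moment generating functions, and \cite{lprs} used zero-free regions to prove central limit theorems. Here we apply two steps of Schur's classical algorithm, so that the means and covariances of the $I_v$ enter exactly, and integrate the result along a path adapted to the unequal isolation probabilities. For the left tail we combine the size bias coupling of \cite{gr} and \cite{ggr}, which deletes the edges at one vertex, with the inequality of \cite{harris}, used in the manner of \cite{janson}. Theorem \ref{two} rests on the Gaussian linearization familiar from the Curie--Weiss model.

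\section{Proof of Theorem \ref{main}}

Inequality (\ref{tail}) follows from (\ref{mgf}) by Markov's inequality with $e^{2|\theta|}=1+2t/\sigma^2$. In proving (\ref{mgf}) we may assume by continuity that $p_{uv}\in(0,1)$ and $c_v\in(0,1]$. Put
\[
a_v=EI_v,\qquad r_v=\sqrt{a_v},\qquad C_{uv}=\mathrm{Cov}(I_u,I_v)=a_ua_vp_{uv}/q_{uv}\ge0\quad(u\ne v).
\]
The vertices of a set $S$ are all isolated with probability $\prod_{v\in S}r_v\prod_{u\in S,\,v\notin S}\sqrt{q_{uv}}$. Hence
\begin{equation}\label{Z}
Z(\mathbf y):=E\prod_{v\in\V}\left(1+\frac{y_vI_v}{r_v}\right)=\sum_{S\subset\V}\prod_{v\in S}y_v\prod_{u\in S,\,v\notin S}\sqrt{q_{uv}} .
\end{equation}
By Proposition \ref{LY}, $Z$ has no zero in the open unit polydisc. Moreover $Ee^{\theta Y}=Z(\mathbf y)$ when $y_v=r_v(e^{c_v\theta}-1)$.

For large $\theta$ this point lies outside the polydisc, so we first move it back. For $y>0$ write $\hat y=\min\{y,1/y\}$ and $\log^+y=\max\{\log y,0\}$. We claim that for positive $y_v$,
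\begin{equation}\label{reflect}
\log Z(\mathbf y)\le\sum_v\log^+y_v+\log Z(\hat{\mathbf y}).
\end{equation}
The argument is the expansion behind the inequalities of \cite{griffiths}. With $\phi_v=\frac12\log y_v$,
\[
Z(\mathbf y)\prod_vy_v^{-1/2}=\sum_{s\in\{\pm1\}^n}\prod_v(\cosh\phi_v+s_v\sinh\phi_v)\prod_{u<v}\left(\frac{1+\sqrt{q_{uv}}}2+s_us_v\frac{1-\sqrt{q_{uv}}}2\right).
\]
Every monomial in $s$ sums to $0$ or $2^n$, so this is a polynomial in the $\cosh\phi_v$ and $\sinh\phi_v$ with nonnegative coefficients. It therefore does not decrease when each $\phi_v$ is replaced by $|\phi_v|$. It is also invariant under $\phi\mapsto-\phi$. Replacing each $\phi_v$ by $-|\phi_v|$ gives (\ref{reflect}).

For $r\in(0,1)$ and $t\ge0$ define
\[
\tau(t)=\frac{1-t}{1+t},\qquad Q_r(t)=1-(1-r)t+t^2,\qquad F_r(t)=\frac1{1+t}-(1-r)\tau(t)\bigl(2-Q_r(t)\bigr).
\]

\begin{lemma}\label{schur}
Fix $v$, and for $u\ne v$ let $\alpha_{vu}=C_{uv}/(r_ur_v(1-a_v))$. Then $\sum_{u\ne v}\alpha_{vu}\le1$. If $0<t<1$ and $\mathbf x\in[0,t]^n$ has $x_v=t$, then
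\[
\partial_v\log Z(\mathbf x)\le F_{r_v}(t)+(1-a_v)\,\tau(t)\sum_{u\ne v}\alpha_{vu}x_u .
\]
\end{lemma}

\begin{proof}
Write $r=r_v$ and $Z=A+y_vB$, where $A$ and $B$ do not involve $y_v$. As $Z$ does not vanish on the open polydisc, $A\ne0$ and $|B/A|\le1$ there. By (\ref{Z}), at the origin $B/A=r$ and $\partial_u(B/A)=C_{uv}/(r_ur_v)$. Thus $f(\zeta)=(B/A)(\zeta\mathbf x/t)$ is a holomorphic self-map of the unit disc, real on the real axis, with
\[
f(0)=r\quad\mbox{and}\quad f'(0)=(1-r^2)\gamma,\quad\mbox{where}\quad\gamma=\sum_{u\neq v}\alpha_{vu}x_u/t\ge0 .
\]
By the Schwarz--Pick lemma $g(\zeta)=(f(\zeta)-r)/(\zeta(1-rf(\zeta)))$ is holomorphic with $|g|\le1$, and $g(0)=\gamma$. So $\gamma\le1$, and the choice $\mathbf x=(t,\ldots,t)$ proves the first claim. A second application gives $g(t)\le(\gamma+t)/(1+\gamma t)$. Now
\[
\partial_v\log Z(\mathbf x)=\frac{f(t)}{1+tf(t)}\quad\mbox{with}\quad f(t)=\frac{r+tg(t)}{1+rtg(t)},
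\]
which is increasing in $g(t)\in[-1,1]$. Substituting the bound on $g(t)$,
\[
\partial_v\log Z(\mathbf x)\le\frac{r+(1+r)\gamma t+t^2}{(1+t)(Q_r(t)+(1+r)\gamma t)}=\frac1{1+t}-\frac{(1-r)\tau(t)}{Q_r(t)+(1+r)\gamma t}.
\]
The inequality $1/z\ge2-z$ for $z>0$ completes the proof.
\end{proof}

The next lemma is what allows us to integrate this estimate without losing a constant.

\begin{lemma}\label{calc}
Let $r\in(0,1)$ and $\theta>0$, and put $w=e^\theta-1$, $y=rw$ and $b=2\psi(\theta)/w^2$. For all $\kappa\ge0$,
\begin{multline}\label{key}
\log^+y+\int_0^{\hat y}\bigl[F_r(t)+(1-r^2)\tau(t)\min\{t,\kappa\}\bigr]dt\\
\le r^2\theta+r^2(1-r^2)\psi(\theta)+(1-r^2)\,b\int_0^y\min\{t,\kappa\}\,dt .
\end{multline}
\end{lemma}

\begin{proof}
Since $b=\frac12+(w-\theta)/w^2$ and $2w/(2+w)\le\theta\le w$, we have
\begin{equation}\label{b}
\frac12\le b\le\frac{4+w}{4+2w}.
\end{equation}
Let
\[
\chi(t)=\frac{t(t+2r)}{2(t+r)}\quad\mbox{and}\quad\Psi(x)=r^2\log\left(1+\frac xr\right)+(1-r^2)\int_0^x\chi(t)\,dt .
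\]
Then $\int_0^y\chi=r^2\psi(\theta)=by^2/2$, so the first two terms on the right of (\ref{key}) sum to $\Psi(y)$. Clearing denominators verifies the identities
\begin{align}
\Psi'(t)-F_r(t)&=\frac{1-r}{2(1+t)}\left[t^2(2t+3r-3)+(1+r^2)\frac{t^2}{t+r}\right],\label{id1}\\
\Psi'(t)-F_r(t)+(1-r^2)\bigl(\chi(t)-t\tau(t)\bigr)&=\frac{(1-r)\,t^2(t+2r)^2}{(1+t)(t+r)}.\label{id2}
\end{align}

\emph{The case $y\le1$.} The right side of (\ref{key}) minus the left side is
\[
\Delta(\kappa)=\int_0^y(\Psi'-F_r)\,dt+(1-r^2)\int_0^y(b-\tau(t))\min\{t,\kappa\}\,dt .
\]
This is constant for $\kappa\ge y$, so it suffices to show that $\Delta\ge0$ at $0$, at $y$, and at any critical point in $(0,y)$.

The Cauchy--Schwarz inequality gives $\int_0^xt^2/(t+r)\,dt\ge(\int_0^xt\,dt)^2/\int_0^x(t+r)\,dt=x^3/(2(x+2r))$. So for every $x>0$ the integral over $[0,x]$ of the bracket in (\ref{id1}) is at least
\[
x^3\left(\frac{x+2r}2-1+\frac1{2(x+2r)}\right)\ge0 .
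\]
As $1/(1+t)$ is positive and decreasing, integration by parts yields $\Delta(0)\ge0$.

Next, by $\int_0^ybt\,dt=\int_0^y\chi$, identity (\ref{id2}) and $(t+2r)^2\ge(t+r)(t+3r)$,
\begin{equation}\label{Dy}
\Delta(y)\ge\frac{(1-r)\,y^3(y+4r)}{4(1+y)}>0 .
\end{equation}

Finally let $\kappa\in(0,y)$ be a critical point. Then $b$ is the average of $\tau$ over $[\kappa,y]$. With $m=(y+\kappa)/2$ and $\delta=(y-\kappa)/2$, it follows that
\[
\frac{\Delta(y)-\Delta(\kappa)}{1-r^2}=\int_\kappa^y(b-\tau(t))(t-\kappa)\,dt=-\int_\kappa^y\tau(t)(t-m)\,dt=\int_0^\delta\frac{4s^2\,ds}{(1+m)^2-s^2}\le\frac{4\delta^3}{3(1+y)}.
\]
In view of (\ref{Dy}), it remains to show that
\begin{equation}\label{need}
16(\delta/y)^3\le\frac{\nu+4r}{1+r},\quad\mbox{where}\quad\nu=3y+8r .
\end{equation}
Since $\tau$ is convex, $\tau(m)\le b$. Since $\tau$ is a decreasing involution, (\ref{b}) gives $m\ge\tau(b)\ge w/(8+3w)=y/\nu$. Hence $\delta/y=1-m/y\le1-1/\nu\le\nu/4$. Also $\delta/y\le1/2$. So the left side of (\ref{need}) is at most $\min\{\nu,2\}$, while the right side is at least $\min\{\nu,4\}$.

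\emph{The case $y>1$.} On $[0,1]$ we have $0\le\tau(t)\le1-t$. By Chebyshev's inequality for oppositely monotone functions and (\ref{b}),
\[
\int_0^{1/y}\tau(t)\min\{t,\kappa\}\,dt\le\int_0^1(1-t)\min\{t,\kappa\}\,dt\le\frac12\int_0^1\min\{t,\kappa\}\,dt\le b\int_0^y\min\{t,\kappa\}\,dt .
\]
It therefore suffices to show that $G(x):=\log x+\int_0^{1/x}F_r\le\Psi(x)$ for $x\ge1$. Both sides depend only on $r$ and $x$, and the first case gives the inequality at $x=1$. As $Q_r(t)\ge t$, we have $2-Q_r(1/x)\le2-1/x\le x$. So for $x\ge1$,
\[
G'(x)-\frac1{1+x}=\frac{(1-r)(x-1)(2-Q_r(1/x))}{x^2(1+x)}\le(1-r)\frac{x-1}{x(1+x)} .
\]
On the other hand, with $z=rx/(r+x)$,
\[
\Psi'(x)-\frac1{1+x}=(1-r)\left[\frac{(1+r)(x+z)}2-\frac{1+z}{1+x}\right]\ge(1-r)\left[\frac x2-\frac1{1+x}\right].
\]
Since $(2x-1)/(x(1+x))\le x/(1+x)\le x/2$, we conclude that $G'\le\Psi'$ on $[1,\infty)$.
\end{proof}

\begin{proof}[Proof of (\ref{mgf}) for the right tail]
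Let $\theta>0$, and put
\[
\theta_v=c_v\theta,\qquad w_v=e^{\theta_v}-1,\qquad y_v=r_vw_v,\qquad b_v=2\psi(\theta_v)/w_v^2 .
\]
We integrate $\log Z$ along the path $x_v(t)=\min\{t,\hat y_v\}$, $0\le t\le1$, from the origin to $\hat{\mathbf y}$. Coordinate $v$ moves only while $t<\hat y_v$. At such times $x_v(t)=t$ and $x_u(t)\le\min\{t,y_u\}$ for all $u$. By (\ref{reflect}) and Lemma \ref{schur},
\[
\log Ee^{\theta Y}\le\sum_v\left(\log^+y_v+\int_0^{\hat y_v}\Bigl[F_{r_v}(t)+(1-a_v)\tau(t)\sum_{u\ne v}\alpha_{vu}\min\{t,y_u\}\Bigr]dt\right).
\]
For each $v$ apply Lemma \ref{calc} with $r_v$ and $\theta_v$. Average it over $\kappa$, giving weight $\alpha_{vu}$ to $\kappa=y_u$ and weight $1-\sum_u\alpha_{vu}\ge0$ to $\kappa=0$. Since $\sum_va_v\theta_v=\mu\theta$, we obtain
\begin{equation}\label{sum}
L(\theta)\le\sum_va_v(1-a_v)\psi(\theta_v)+\sum_v\sum_{u\ne v}\frac{C_{uv}}{r_ur_v}\,b_v\int_0^{y_v}\min\{t,y_u\}\,dt .
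\end{equation}
Because
\[
\int_0^{y_v}\min\{t,y_u\}\,dt+\int_0^{y_u}\min\{t,y_v\}\,dt=y_uy_v,
\]
the unordered pair $\{u,v\}$ contributes at most $\max\{b_u,b_v\}w_uw_vC_{uv}$ to (\ref{sum}).

For $j\ge2$ the Taylor coefficients of order $j$ of $\psi(s)$ and $s(e^s-1)$ are in the ratio $2^{j-2}/j$, which increases with $j$. Hence $\psi(s)/(s(e^s-1))$ is increasing for $s>0$. Together with $w_u\le c_u(e^\theta-1)$, this gives
\[
b_vw_uw_v=2\theta_vw_u\,\frac{\psi(\theta_v)}{\theta_vw_v}\le2c_uc_v\psi(\theta),
\]
and likewise with $b_u$ in place of $b_v$. Also $\psi(\theta_v)\le c_v^2\psi(\theta)$. Thus (\ref{sum}) yields
\[
L(\theta)\le\psi(\theta)\Bigl(\sum_vc_v^2a_v(1-a_v)+2\sum_{u<v}c_uc_vC_{uv}\Bigr)=\sigma^2\psi(\theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (\ref{mgf}) for the left tail]
Let $\theta>0$, and put $\varepsilon=e^\theta-1$, $z_u=e^{-c_u\theta}$ and $\varepsilon_u=1/z_u-1\le c_u\varepsilon$. Fix $v$. For $u\ne v$ let $J_u$ indicate that $u$ is isolated once the edges at $v$ are deleted, so that $I_u=J_u(1-X_{uv})$. Define
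\[
H=\prod_{u\ne v}(p_{uv}+q_{uv}z_u)^{J_u},\qquad A=EH,\qquad B=E\prod_{u\ne v}z_u^{J_u}.
\]
The $J_u$ are independent of the edges at $v$. Therefore
\begin{equation}\label{AB}
E[I_ve^{-\theta Y}]=a_vz_vB\quad\mbox{and}\quad Ee^{-\theta Y}=A-(1-z_v)a_vB .
\end{equation}
The product defining $B$ equals $H\prod_{u\ne v}(1+p_{uv}\varepsilon_u)^{-J_u}$, which lies between $H(1-\sum_{u\ne v}p_{uv}\varepsilon_uJ_u)$ and $H$. As functions of the edge indicators, $H$ is nondecreasing and $J_u$ is nonincreasing, so $E[HJ_u]\le A\,EJ_u$ by Harris's inequality. Thus $U=1-B/A$ satisfies
\[
0\le U\le\min\{1,\varepsilon m_v\},\quad\mbox{where}\quad m_v=\sum_{u\ne v}c_up_{uv}EJ_u .
\]
By (\ref{AB}), with $N=\varepsilon_v(1-a_v+a_vU)\ge0$,
\[
\frac{E[I_ve^{-\theta Y}]}{Ee^{-\theta Y}}=\frac{a_v(1-U)}{1+N}\ge a_v(1-U-N).
\]
Since $C_{uv}=a_vp_{uv}EJ_u$, we have $S_v:=c_v\mathrm{Cov}(I_v,Y)=c_v^2a_v(1-a_v)+c_va_vm_v$, and so
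\[
c_v\left(a_v-\frac{E[I_ve^{-\theta Y}]}{Ee^{-\theta Y}}\right)\le c_va_v(U+N)\le\varepsilon S_v+\varepsilon^2c_v^2a_v^2m_v .
\]
Now $a_vm_v\le a_v\sum_{u\ne v}p_{uv}\le a_v\log(1/a_v)\le1-a_v$. Hence $c_v^2a_v^2m_v$ is bounded by each of the two terms of $S_v$, and so by $S_v/2$. Summing over $v$ and using $\sum_vS_v=\sigma^2$,
\[
\frac d{d\theta}L(-\theta)\le\sigma^2\left(\varepsilon+\frac{\varepsilon^2}2\right)=\sigma^2\psi'(\theta).
\]
Integration from $0$ completes the proof of Theorem \ref{main}.
\end{proof}

\section{Proofs of Theorems \ref{hom} and \ref{two}}

\begin{proof}[Proof of Theorem \ref{hom}]
The polynomial $x\mapsto Z(x,\ldots,x)$ is monic of degree $n$, has constant term $1$, and has no zero in the open unit disc. So it equals $\prod_j(1+x\zeta_j)$ with all $|\zeta_j|=1$, and $Ee^{\theta Y}=\prod_j(1+\sqrt a(e^\theta-1)\zeta_j)$. Expanding the logarithm to second order in $e^\theta-1$ gives $\sqrt a\sum_j\zeta_j=\mu$ and $a\sum_j\zeta_j^2=\mu-\sigma^2$.

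Let $\eta_j=\mathrm{sgn}(\theta)\zeta_j$ and $\xi_j=2-2\,\mathrm{Re}\,\eta_j\ge0$, so that $\xi_j^2=6-8\,\mathrm{Re}\,\eta_j+2\,\mathrm{Re}\,\eta_j^2$. Then
\[
\sum_j\xi_j=2n(1-\rho)\quad\mbox{and}\quad\sum_j\xi_j^2=n\left(8(1-\rho)-\frac{2\sigma^2}\mu\right)=\ell\sum_j\xi_j .
\]
Put $x=y/(1+y)^2>0$. Then $|1+y\eta_j|^2=(1+y)^2(1-x\xi_j)$, and this is positive because $Ee^{\theta Y}>0$. The function $f(\xi)=\xi^{-1}\log(1-x\xi)=-\sum_{i\ge1}x^i\xi^{i-1}/i$ is concave and strictly decreasing on $[0,1/x)$. Jensen's inequality with weights proportional to $\xi_j$ gives
\[
\log Ee^{\theta Y}=n\log(1+y)+\frac12\sum_j\xi_jf(\xi_j)\le n\log(1+y)+n(1-\rho)f(\ell),
\]
which is (\ref{homb}). Replacing $\ell$ by $2(1-\rho)$ turns the right side of (\ref{homb}) into $(1+2\rho y+y^2)^{n/2}=(1-a+ae^{2\theta})^{n/2}$. By (\ref{var}), $\ell-2(1-\rho)=P(d\ge2)/(1-\rho)$, which is positive for $n\ge3$.
\end{proof}

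\begin{proof}[Proof of Theorem \ref{two}]
Let $X$ be normal with mean $\lambda(n-\frac12)$ and variance $\lambda$. Let $T_k=\sum_{i=k+1}^nE_i/i$, where the $E_i$ are standard exponential variables independent of each other and of $X$. Put $m=n-k\ge2$. We first show that
\begin{equation}\label{compare}
\frac{P(Y\le k)}{P(T_k\le X)}\qquad\mbox{and, for $k\ge1$,}\qquad\frac{P(Y\ge k)}{P(T_{k-1}>X)}
\end{equation}
are at most $4$, and are at least $1/8$ if $m$ is even or $pm^3\ge1$.

For $0\le i\le n$, $Ee^{-iX}=q^{i(n-i)+\binom i2}$ is the probability that $i$ given vertices are isolated. By inclusion--exclusion,
\[
\pi_j:=P(Y=n-j)=E\,b_j(X),\quad\mbox{where}\quad b_j(x)=\binom nj(1-e^{-x})^je^{-(n-j)x}.
\]
Let $\pi_j^*=E[b_j(X);X>0]$. As $T_k$ has the law of the $m$th smallest of $n$ independent standard exponentials,
\[
P(T_k\le X)=\sum_{j\ge m}\pi_j^*\quad\mbox{and}\quad P(T_{k-1}>X)=P(X\le0)+\sum_{j\le m}\pi_j^* .
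\]
The density $\varphi$ of $X$ satisfies $\varphi(-x)=e^{-(2n-1)x}\varphi(x)$, and $b_j(-x)=(-1)^je^{(2n-j)x}b_j(x)$. Hence
\begin{equation}\label{fold}
\pi_j=\int_0^\infty b_j(x)\varphi(x)\bigl(1+(-1)^je^{-(j-1)x}\bigr)dx .
\end{equation}
In particular $\pi_j\le2\pi_j^*$ for $j\ge1$. If $p\le1/2$, then $\pi_0^*=\pi_0(1-\Phi(\sqrt\lambda/2))\ge\pi_0/3$, where $\Phi$ is the standard normal distribution function. If $p\ge1/2$, then $\pi_0\le\pi_2\le2\pi_2^*$. The upper bounds on (\ref{compare}) follow.

For the lower bounds we use the incomplete beta identity. It is a polynomial identity in $e^{-x}$, and so holds for all real $x$:
\[
\sum_{j\ge i}b_j(x)=i\binom ni\int_0^{1-e^{-x}}u^{i-1}(1-u)^{n-i}\,du,\qquad1\le i\le n .
\]
For $x<0$ the right side has the sign of $(-1)^i$. If $m$ is even, then for $x<0$ we get $\sum_{j\ge m}b_j(x)\ge0$ and $\sum_{j\le m}b_j(x)=1-\sum_{j\ge m+1}b_j(x)\ge1$. So both ratios in (\ref{compare}) are at least $1$.

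Now let $m$ be odd with $pm^3\ge1$, and let $j\ge m$, so that $j\ge3$ and $\lambda j^3\ge1$. For $x>0$ the logarithmic derivative of $b_j\varphi$ is
\[
\frac j{1-e^{-x}}-\frac12-\frac x\lambda\ge\frac jx-\frac x\lambda,
\]
which is nonnegative for $x\le1/j$. Thus at least half of the integral $\pi_j^*$ comes from $x\ge1/(2j)$, and (\ref{fold}) gives $\pi_j\ge\frac12(1-e^{-1/3})\pi_j^*\ge\pi_j^*/8$. This bounds the first ratio. For the second, the even case gives
\[
P(Y\ge k)=P(Y\ge k+1)+\pi_m\ge P(T_k>X)+\pi_m^*/8\ge P(T_{k-1}>X)/8 .
\]

It remains to estimate the denominators in (\ref{compare}). The variable $W=X-T_k$ has cumulant generating function $\Lambda_k$, and its density is log-concave, being a convolution of log-concave densities. We use that a log-concave density $g$ on the line with mean $0$ and variance $1$ satisfies $g\le1$, $g(0)\ge1/8$ and $\int_0^\infty g\ge1/e$; see \citet[Lemmas 5.4 and 5.5]{lv}. By these facts and Chebyshev's inequality, $g$ has mass at least $1/e-1/10-1/9>3/20$ on $[1/10,3]$. So $g\ge1/20$ at some point of that interval, and by log-concavity $g\ge1/20$ on $[0,1/10]$. Consequently
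\begin{equation}\label{lc}
\frac1{200(1+z)}\le\int_0^\infty e^{-zx}g(x)\,dx\le\frac2{1+z}\quad\mbox{for all }z\ge0 .
\end{equation}

If $s_k\le0$, then $EW\ge0$, so $P(W\ge0)\in[1/e,1]$, while $\Gamma_k(0)=1$. If $s_k>0$, tilt the law of $W$ by $e^{s_kW}$. The tilted law is log-concave with mean $0$ and variance $\Lambda_k''(s_k)$. With $g$ its standardized density and $z=s_k\sqrt{\Lambda_k''(s_k)}$,
\[
P(W\ge0)=e^{\Lambda_k(s_k)}\int_0^\infty e^{-zx}g(x)\,dx .
\]
In both cases $P(T_k\le X)/\Gamma_k(\max\{s_k,0\})$ lies in $[1/200,2]$, using (\ref{lc}) in the second. The same argument applied to $T_{k-1}-X$ places $P(T_{k-1}>X)/\Gamma_{k-1}(\min\{s_{k-1},0\})$ in $[1/200,2]$. Multiplying by the bounds on (\ref{compare}) proves the theorem.
\end{proof}

\end{document}
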